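\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{mathtools,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\RR}{\mathfrak R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Gaussian Width Determines Small-Loss Regret on\\
Every Convex Body, up to Logarithms of the Dimension}
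\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms of the dimension, the minimax small-loss
regret of online convex optimisation on every convex body in \(\R^d\), with
losses Lipschitz in any norm. If the best fixed action exceeds the per-round
minima by at most \(\Delta\) in total, the regret is
\[
 \widetilde\Theta\bigl(w+\sqrt{w\Delta}\bigr),
\]
where \(w\) is the Gaussian width of the body in the best Euclidean structure
whose unit ball contains the subgradients. Nothing depends on the horizon.
The upper bound holds with \(w\sqrt{\log 2d}\) in place of \(w\), and this
factor is necessary in general. For Euclidean-Lipschitz losses on unit balls
of UMD spaces, the rate holds without logarithms. The best previous general
bound uses a subexponential width, which we show can be polynomially too
large: on the trace-norm ball of \(n\times n\) matrices it is at least of
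order \(n\), while \(w\) has order \(\sqrt n\). Every symmetric body is also
within constant distortion, after adding one dimension, of a body on which
linear losses already force the same coefficient of \(\sqrt\Delta\), up to
logarithms. The horizon therefore cannot in general be replaced by
\(\Delta\), even in online linear optimisation.
\end{abstract}

\section{Introduction}

We consider online convex optimisation (OCO) on a convex body
\(\K\subset\R^d\), with losses \(f_t\) whose subgradients lie in a symmetric
convex body \(\Theta\). No smoothness is assumed. A small-loss bound measures
regret by the \emph{slack}
\[
 \Delta_T=\min_{u\in\K}\sum_{t=1}^T\Bigl(f_t(u)-\min_{\K}f_t\Bigr)
\]
instead of the horizon \(T\). For linear losses on \(\ell_p\) balls with
\(2\le p<\infty\), \citet{mayo} showed that the slack can be substituted for
\(T\) in the worst-case rate, and asked what can be achieved on general
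bodies. \citet{sakaue} then treated convex losses with Euclidean-bounded
subgradients. His bound has the form \(D+\sqrt{D\Delta_T}\), where \(D\) is
a subexponential width of \(\K\), and he proved it optimal on several
families of bodies. The question left by these works is which geometric
quantity governs small-loss regret in general.

We show that it is the Gaussian width. Write \(h_\K\) for the support
function and \(G\) for a standard Gaussian vector, and put
\begin{equation}\label{eq:width}
 w=w(\K,\Theta)=\min\bigl\{\E h_\K(AG):\ A\in\R^{d\times d},\
 \Theta\subseteq AB_2^d\bigr\}.
\end{equation}
For \(\Theta=B_2^d\), this is the usual width \(\E h_\K(G)\). A deterministic
learner that knows neither \(T\) nor \(\Delta_T\) guarantees
\begin{equation}\label{eq:intro}
 \Reg_T=O\bigl(D+\sqrt{D\Delta_T}\bigr),\qquad D=w\sqrt{\log 2d}.
\end{equation}
For every pair \((\K,\Theta)\) and every bound on the slack, we prove a lower
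bound of the same form with \(D=w/\log^{5/2}(2d)\).

\paragraph{Approach.}
A fixed-point argument reduces the upper bound to an inequality for
martingales with values in \(\K\). We divide the steps of such a martingale
according to how far it has yet to travel in the direction of the current
subgradient. A Gaussian smoothing potential pays for the steps where this
distance exceeds \(d^{-2}\) times the diameter. Gaussian tails prevent it
from paying for the others, whose number is unbounded. Those steps are
charged to a concave function of the martingale's future quadratic variation.
For the lower bound, optimality in \eqref{eq:width} and Pisier's inequality
give a Gaussian measure that charges \(\K-\K\) and is spread out along many
admissible subgradients. The adversary reveals the comparator along these
directions, one at a time.

\paragraph{Exact rates and linear losses.}
The quadratic-variation argument alone gives a second upper bound, with no
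logarithm. Up to a constant it is never larger than Sakaue's. It gives the
exact order \(w+\sqrt{w\Delta_T}\) for Euclidean-Lipschitz losses whenever
\(\K\) is the unit ball of a space with bounded UMD (unconditional martingale
difference) constant. This covers the Schatten \(p\)-balls for
\(1<p<\infty\), and improves the previous bound polynomially when \(p<2\).
For linear losses, we show that \(w\) is the best possible coefficient, up to
logarithms, among those that are stable under bounded distortion of the body.

\paragraph{Scope and outline.}
The results concern minimax rates. The learner attaining \eqref{eq:intro} is
defined through a value function, and we make no claim about its running
time. An explicit perturbed leader attains the corresponding fixed-parameter
bound with \(\log T\) in place of \(\log d\).
Section~\ref{sec:main} gives the main statements,
Sections~\ref{sec:reduction} and~\ref{sec:estimates} the upper bounds, and
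Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:consequences}
treats matrix balls, contextual search and linear losses. The appendices
contain all deferred proofs.

\subsection{Related work}

Table~\ref{tab:comparison} lists the general bounds of the form
\(D+\sqrt{D\Delta_T}\).

\begin{table}[htbp]
\caption{Small-loss regret of order \(D+\sqrt{D\Delta_T}\). The widths
\(\omega\) and \(H\) are defined in Section~\ref{sec:protocol}; always
\(H=O(\omega)\).}
\label{tab:comparison}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.28\textwidth}
>{\raggedright\arraybackslash}p{0.23\textwidth}
>{\raggedright\arraybackslash}p{0.42\textwidth}@{}}
\toprule
Result & Coefficient \(D\) & Scope\\
\midrule
Norm perturbations \citep{privacy,mayo} & \(d\)
 & Linear losses; symmetric \(\K\), \(\Theta=\K^\circ\)\\
\citet{sakaue} & \(\omega(\K)\)
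 & \(\Theta=B_2^d\); optimal on \(\ell_p\) balls, ellipsoids, boxes and the
 simplex\\
Upper bound (\textbf{this work}) & \(\min\{w\sqrt{\log2d},H\}\)
 & Every \(\K\) and \(\Theta\)\\
Lower bound (\textbf{this work}) & \(w/\log^{5/2}(2d)\)
 & Every \(\K\) and \(\Theta\)\\
Both bounds (\textbf{this work}) & \(w\)
 & \(\Theta=B_2^d\); \(\K\) with bounded UMD constant\\
\bottomrule
\end{tabular}
\end{table}

Dimension-free small-loss bounds are classical for smooth losses
\citep{smoothness}. For general convex losses, \citet{density} obtained a
bound that retains a logarithm of the horizon. The closest work is
\citet{sakaue}, to whom the sharp rate \(\sqrt d+d^{1/4}\sqrt{\Delta_T}\) on
the Euclidean ball is due. We adopt his formulation of the problem as a bound
on linearised regret in terms of its negative parts. His algorithm is
explicit and adapts to the slack from subgradients alone. Ours also uses its
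own shifted losses when the slack is unknown.

The case \(\Delta_T=0\) is related to chasing nested convex bodies, where mean
width controls the motion of the Steiner point \citep{bklls}. Gaussian
versions of that argument appear in \citet{mrg} and \citet{loginov}, and
\citet{clw} find the optimal competitive ratios in \(\ell_p^d\). Our Gaussian
step belongs to this line of ideas and to the smoothing and privacy analyses
of perturbed leaders \citep{smoothing,privacy}. Here it must handle positive
slack, and the dependence on the horizon must then be removed.

The value function in Section~\ref{sec:reduction} is a Burkholder-type
potential \citep{burkholdermethod}. A fixed point replaces the minimax
theorem, as in deterministic calibration \citep{kakadefoster}. The trace
potential resembles that of full-matrix AdaGrad \citep{adagrad}, applied to
martingale increments and backwards in time. \citet{zigzag} connected UMD
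spaces with adaptive regret. The lower bound combines the argument behind the
\(\ell\)-position \citep{ftj,pisier} with the blocks of random labels of
\citet{agnostic}.

\section{Protocol and main results}\label{sec:main}

\subsection{Protocol and widths}\label{sec:protocol}

Let \(\K,\Theta\subset\R^d\) be compact convex sets with nonempty interiors,
with \(\Theta=-\Theta\). In round \(t\) the learner plays \(x_t\in\K\) and
pays \(f_t(x_t)\). The loss \(f_t\) is convex and \(1\)-Lipschitz for the norm
\(h_\Theta\), so it has a subgradient \(\theta_t\in\Theta\) at \(x_t\).
Following \citet{mayo}, call \(\ell_t=f_t-\min_\K f_t\) the \emph{shifted
loss}, and write
\[
 S_T=\sum_{t\le T}\ell_t(x_t),\qquad
 \Delta_T=\min_{u\in\K}\sum_{t\le T}\ell_t(u),\qquad
 \Reg_T=S_T-\Delta_T.
\]

\paragraph{Standing normalisation.}
The map \(A\mapsto\E h_\K(AG)\) is a norm on matrices, so the minimum in
\eqref{eq:width} is attained, necessarily at an invertible \(A\). The
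substitution \(x\mapsto A^\top x\), \(\theta\mapsto A^{-1}\theta\) does not
change the game. We therefore assume throughout that \(A=I\) is optimal:
\[
 \Theta\subseteq B_2^d,\qquad w=\E h_\K(G).
\]
If \(\Theta=B_2^d\), no substitution is needed, because feasibility means
\(AA^\top\succeq I\) and Jensen's inequality applies. Let \(R\) be the
Euclidean diameter of \(\K\). Then \(0\le\ell_t\le R\), and comparison with a
segment gives \(R\le\sqrt{2\pi}\,w\).

\paragraph{Notation.}
We write \(|\cdot|\) for the Euclidean norm, \(r_\pm=\max\{\pm r,0\}\), and
\(\gamma_n\) for the standard Gaussian measure on \(\R^n\). The letters
\(c,C\) denote positive absolute constants. Martingales live on finite
filtered probability spaces with \(\mathcal F_0\) trivial, and \(\E_t\) is
expectation given \(\mathcal F_t\). The increments of \((X_t)\) are
\(v_t=X_t-X_{t-1}\). A symmetric body \(B\) has polar \(B^\circ\) and norm
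\(\norm\cdot_B\).

The \emph{trace width} of \(\K\) is the following supremum over
\(\K\)-valued martingales:
\[
 H=H(\K)=\sup\,\E\tr\Bigl[\Bigl(\sum\nolimits_tv_tv_t^\top\Bigr)^{1/2}\Bigr].
\]
Sakaue's width \(\omega(\K)\) is the supremum of \(\E h_\K(Z)\) over centred
random vectors \(Z\) with \(\E e^{|\ip yZ|}\le2\) whenever \(|y|\le1\).

We use two constants of a symmetric body \(B\). The Gaussian
\(K\)-convexity constant \(\kappa(B)\) is the norm, on
\(L_2(\gamma_d;\norm\cdot_B)\), of the projection sending \(F\) to the linear
map with matrix \(\E[F(G)G^\top]\). Pisier's inequality states that
\begin{equation}\label{eq:pisier}
 \kappa(B)\le C\log 2d
\end{equation}
\citep[Chapter~2]{pisier}. The constant \(\upsilon(B)\) is the least number
such that
\(\E\norm{\sum_tg_tv_t}_B^2\le\upsilon(B)^2\,\E\norm{\sum_tv_t}_B^2\) for all
martingale increments \(v_t\) and independent standard Gaussians \(g_t\).
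UMD spaces are \(K\)-convex and have finite cotype, so \(\kappa(B)\) and
\(\upsilon(B)\) are both bounded in terms of the UMD constant alone. For
\(\ell_p\) and Schatten \(p\)-balls with \(1<p<\infty\), they are bounded in
terms of \(p\) \citep{hnvw}.

\subsection{Regret guarantees}

Define the profile \(W(D,\Delta)=D+\sqrt{D\Delta}\).

\begin{theorem}[Small-loss regret]\label{thm:upper}
There is a deterministic learner, observing only \(\theta_t\) and
\(\ell_t(x_t)\), such that for every loss sequence and every \(T\),
\[
 \Reg_T\le C\,W\bigl(\min\{w\sqrt{\log2d},\,H\},\ \Delta_T\bigr).
\]
Moreover, \(H\le C\omega(\K)\), and \(H\le4\upsilon(\K)\,w\) if \(\K=-\K\).
\end{theorem}

If a bound \(\bar\Delta\ge\Delta_T\) is known, subgradients alone give the
same guarantee with \(\bar\Delta\) in place of \(\Delta_T\).

\subsection{Minimax regret}

Let \(\RR(\bar\Delta)\) be the infimum over learners of the supremum of
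\(\E\Reg_T\), taken over all \(T\) and all fixed loss sequences with
\(\Delta_T\le\bar\Delta\). Here learners may randomise, know \(\bar\Delta\),
and observe each loss function in full. The lower bounds below therefore also
apply to weaker feedback and to adaptive adversaries.

\begin{theorem}[Minimax regret in every geometry]\label{thm:minimax}
Let \(\bar\Delta\ge0\).
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every \(\K\) and \(\Theta\),
\[
 c\,W\bigl(w/\log^{5/2}(2d),\,\bar\Delta\bigr)\le\RR(\bar\Delta)
 \le C\,W\bigl(w\sqrt{\log2d},\,\bar\Delta\bigr).
\]
\item If \(\Theta=B_2^d\) and \(\K=-\K\), then
\[
 c\,W\bigl(w/\kappa(\K),\,\bar\Delta\bigr)\le\RR(\bar\Delta)
 \le C\,W\bigl(\upsilon(\K)\,w,\,\bar\Delta\bigr).
\]
In particular, \(\RR(\bar\Delta)\) has order \(w+\sqrt{w\bar\Delta}\), with
constants depending only on the UMD constant of \(\norm\cdot_\K\).
\item If \(\Theta=B_2^d\), \(\K=B_1^d\) and \(d\ge2\), then
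\(\RR(0)\ge c\,w\sqrt{\log2d}\).
\end{enumerate}
\end{theorem}

Part~(c) agrees with the rate that \citet{sakaue} finds on the simplex. We
include it to show that the logarithm in the upper bound of~(a) is sharp.

\section{From martingales to learners}\label{sec:reduction}

Fix \(\eps\in(0,1]\), and define
\[
 \psi(r)=r_+-(1+\eps)r_-=r-\eps r_-,\qquad r_t(u)=\ip{\theta_t}{x_t-u}.
\]
The difference \(z=\ell_t(x_t)-\ell_t(u)\) satisfies \(z\le r_t(u)\) and
\(z_-\le\ell_t(u)\). Since \(\psi\) is increasing,
\begin{equation}\label{eq:surrogate}
 \ell_t(x_t)-(1+\eps)\ell_t(u)\le\psi(z)\le\psi(r_t(u)).
\end{equation}
It thus suffices to keep \(\sum_t\psi(r_t(u))\) bounded for all \(u\). The
next definition describes what a Bayesian learner would pay by playing the
posterior mean of the comparator.

\begin{definition}[Martingale value]
A \emph{tree} is a \(\K\)-valued martingale \(X_0,\dots,X_n\), \(n\ge0\),
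together with \(\mathcal F_t\)-measurable vectors \(\theta_t\in\Theta\) for
\(1\le t\le n\). Its residuals and scales are
\[
 r_t=\ip{\theta_t}{X_{t-1}-X_n},\qquad b_t=\E_t|r_t|.
\]
Let \(V(\eps)\) be the supremum of \(\E\sum_t\psi(r_t)\) over all trees.
\end{definition}

\begin{proposition}[Fixed-point reduction]\label{prop:reduction}
If \(V(\eps)<\infty\), a deterministic learner observing only \(\theta_t\)
guarantees \(\sum_{t\le T}\psi(r_t(u))\le V(\eps)\) for every \(T\), every
\(u\in\K\), and every sequence \(\theta_t\in\Theta\).
\end{proposition}

The payoff \(\psi(r_t(u))\) is concave in \(x_t\), and \(\theta_t\) is chosen
after \(x_t\), so the usual minimax exchange is unavailable. Instead, suppose
that every action admits a reply that increases the value function. Brouwer's
theorem then gives an action that is the mean of the trees witnessing these
increases at nearby actions. Joining those trees at that action produces a
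tree whose value is too large (Appendix~\ref{app:reduction}).

\section{Bounding the martingale value}\label{sec:estimates}

\subsection{Gaussian smoothing at large scales}

For a parameter \(N\ge1\), set
\[
 L=2+\sqrt{2\log N},\qquad \beta=12L/\eps,\qquad
 \chi(r)=\psi(r)+\eps|r|/4.
\]
For continuous \(g\colon\K\to\R\), let \(u_g(y)\) be a measurable choice of
maximiser of \(g(u)+\ip yu\) over \(\K\). It is unique for almost every
\(y\). Define the potential and the mean perturbed leader by
\[
 \Phi(g)=\E\max_{u\in\K}\{g(u)+\beta\ip Gu\},\qquad x(g)=\E u_g(\beta G).
\]
Then \(\Phi(0)=\beta w\), and \(\Phi(g)\ge\max_\K g\) because \(\E G=0\).

\begin{lemma}[One Gaussian step]\label{lem:gaussian}
Let \(|\theta|\le1\) and \(r(u)=\ip\theta{x(g)-u}\). Then
\[
 \Phi(g+\chi\circ r)\le\Phi(g)+\frac{\eps R}{4N}.
\]
\end{lemma}

Under the law of the perturbed leader, \(r_+\) and \(r_-\) have the same
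mean. The update shifts the perturbation along \(\theta\), which changes each
mean by a factor close to one, apart from a Gaussian tail. The gap between
the two slopes of \(\chi\) absorbs that factor.

The lemma already gives an explicit learner for a known horizon. Take
\(N=T\) and play \(x_t=x(\sum_{i<t}\chi\circ r_i)\). Each perturbed leader
solves a convex programme, since \(\chi\) is concave. Summing the lemma and
using \eqref{eq:surrogate} gives
\[
 S_T\le(1+\eps)\Delta_T+12\bigl(2+\sqrt{2\log T}\bigr)w/\eps+\eps R/4.
\]
To remove the horizon, we apply the lemma only on steps whose scale is large
enough to pay for its error.

\begin{lemma}[Large scales]\label{lem:large}
Every tree with values in the interior of \(\K\) satisfies
\[
 \E\sum_t\psi(r_t)\one\{b_t>R/N\}\le12Lw/\eps.
\]
\end{lemma}

\subsection{Quadratic variation at small scales}

For \(s>0\) put \(\varphi_s(\lambda)=s\log(1+\sqrt\lambda/s)\), and let
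\(\varphi_\infty(\lambda)=\sqrt\lambda\).

\begin{lemma}[Small scales]\label{lem:small}
For every tree and every \(s\in(0,\infty]\),
\[
 \E\sum_t\psi(r_t)\one\{b_t\le s\}
 \le\frac{189}\eps\,\E\tr\varphi_s\Bigl(\sum\nolimits_tv_tv_t^\top\Bigr).
\]
\end{lemma}

If \(b_t\) is small, then with probability at least one half the future
quadratic variation in the direction \(\theta_t\) is small too. The function
\(\varphi_s\) is steep near zero, so a step in that direction uses up a
comparatively large part of the trace. Appendix~\ref{app:upper} proves the
three lemmas.

\subsection{Combining the scales and tuning}

\begin{proposition}\label{prop:value}
For every \(\eps\in(0,1]\),
\(V(\eps)\le C\min\{w\sqrt{\log2d},\,H\}/\eps\).
\end{proposition}

\begin{proof}
Lemma~\ref{lem:small} with \(s=\infty\) gives \(V(\eps)\le189H/\eps\). For
the other bound, contracting a tree towards an interior point multiplies its
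value by the contraction factor. We may therefore assume that it takes values
in the interior of \(\K\). Take \(N=d^2\) and \(s=R/d^2\). Since
\(\E\sum_t|v_t|^2\le R^2\) and \(\varphi_s\) is concave and increasing,
\[
 \E\tr\varphi_s\Bigl(\sum\nolimits_tv_tv_t^\top\Bigr)\le d\,\varphi_s(R^2/d)
 =\frac Rd\log(1+d^{3/2})\le R.
\]
Lemmas~\ref{lem:large} and~\ref{lem:small} now give
\(\eps V(\eps)\le24(1+\sqrt{\log d})w+189R\), and \(R\le\sqrt{2\pi}\,w\).
\end{proof}

Let \(D=C\min\{w\sqrt{\log2d},H\}\) with \(C\) sufficiently large.
Propositions~\ref{prop:reduction} and~\ref{prop:value}, with
\eqref{eq:surrogate}, give for each \(\eps\) a learner satisfying
\begin{equation}\label{eq:fixed}
 S_T\le(1+\eps)\sum_{t\le T}\ell_t(u)+D/\eps
 \qquad\text{for all }T\text{ and all }u\in\K.
\end{equation}
Given \(\bar\Delta\), choose \(\eps=\min\{1,\sqrt{D/\bar\Delta}\}\).
Otherwise, halve \(\eps\) whenever the observed shifted loss passes a
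threshold. Appendix~\ref{app:tuning} carries this out and compares the
widths, completing the proof of Theorem~\ref{thm:upper}.

\section{Lower bounds from the width}\label{sec:lower}

A large width does not immediately give an adversary. The losses must reveal
a comparator gradually, and must use only directions in \(\Theta\). The first
lemma identifies suitable directions. Put \(B=(\K-\K)/2\) and
\(\kappa=\kappa(B)\), and define
\[
 M=\E\bigl[\nabla h_B(G)\,G^\top\bigr].
\]

\begin{lemma}[The optimal position]\label{lem:position}
The matrix \(M\) is symmetric and positive semidefinite, with \(\tr M=w\) and
\(\E\norm{MG}_B^2\le\kappa^2\). There is a probability measure \(\nu\) on at
most \(d^2\) points of \(\Theta\) such that
\(\E_{\theta\sim\nu}\,\theta\theta^\top=M/w\).
\end{lemma}

The same matrix therefore describes a Gaussian vector that usually lies in a
multiple of \(B\), and a distribution of admissible subgradients. The second
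lemma converts Gaussian measure into regret.

\begin{lemma}[Revealing one coordinate at a time]\label{lem:reveal}
Let \(\theta_1,\dots,\theta_n\in\Theta\) and \(x_0\in\K\), and let \(U\) be a
lower triangular \(n\times n\) matrix with positive diagonal. Put
\[
 \mathcal C=\bigl\{z\in\R^n:\ \text{some }u\in\K\text{ has }
 \ip{\theta_i}{u-x_0}=(Uz)_i\text{ for all }i\bigr\}.
\]
Let \(a_1\ge\dots\ge a_n>0\) satisfy \(a_i\le U_{ii}/64\), and put
\(b=\sum_ia_i\). Suppose that either \(\gamma_n(\mathcal C)\ge1/2\), or
\(\gamma_n(\mathcal C)\ge4^{-n}\) and all \(a_i\) are equal. Then
\[
 \RR(\bar\Delta)\ge\tfrac16\sqrt{b(b+\bar\Delta)}
 \qquad\text{for every }\bar\Delta\ge0.
\]
\end{lemma}

The adversary tracks the Gaussian measure of the section of \(\mathcal C\)
that is consistent with its past choices. At each coordinate, either two
separated values both retain half of this measure, or one value multiplies it
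by \(32\). A measure cannot exceed one, so the first case occurs at least
half of the time, and each occurrence supports a block of random losses.

In the Euclidean case, the \(\theta_i\) are eigenvectors of \(M\). In general
they are chosen greedily from \(\Theta\), and the measure \(\nu\) guarantees
that each choice has a large new component. Appendix~\ref{app:lower} proves
both lemmas and Theorem~\ref{thm:minimax}.

\section{Matrix balls, contextual search and linear losses}
\label{sec:consequences}

The proofs for this section are in Appendix~\ref{app:consequences}.

\subsection{Schatten balls}

\begin{corollary}\label{cor:schatten}
Let \(\K\) be the Schatten \(p\)-ball of real \(n\times n\) matrices, with
losses \(1\)-Lipschitz in the Frobenius norm. For \(1<p<\infty\),
\(\RR(\bar\Delta)\) has order \(W(n^{3/2-1/p},\bar\Delta)\), with constants
depending only on \(p\). For \(p=1\),
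\[
 c\,W(\sqrt n,\bar\Delta)\le\RR(\bar\Delta)
 \le C\,W(\sqrt{n\log2n},\bar\Delta).
\]
In contrast, \(\omega(\K)\ge cn\) for every \(p\ge1\).
\end{corollary}

The subexponential width does not distinguish the trace-norm ball from the
Frobenius ball, because a random matrix of rank one can have subexponential
marginals. The Gaussian width does distinguish them.

\subsection{Contextual search}

In contextual search, a vector \(u\in\K\) is hidden. In each round the
learner receives a context \(\theta_t\in\Theta\), guesses
\(\ip{\theta_t}u\), and learns only on which side the truth lies. It pays the
absolute error. \citet{sakaue} applies his regret bound to this problem and
obtains the order \(\sqrt d\) for Euclidean balls. Our bounds extend the
answer to every pair.

\begin{corollary}\label{cor:search}
The minimax total error of contextual search, over an unbounded number of
rounds, lies between \(cw/\log^{5/2}(2d)\) and \(Cw\sqrt{\log2d}\).
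\end{corollary}

\subsection{Linear losses}

We return to the setting of \citet{mayo}, in which \(\K=-\K\),
\(\Theta=\K^\circ\), and the losses are linear. Write
\(\RR^{\mathrm{lin}}_\K(\bar\Delta)\) for the minimax regret. Curvature can
make this much smaller than \(\RR(\bar\Delta)\): on the Euclidean ball it is
\(O(1+\sqrt{\bar\Delta})\) \citep{mayo}. The next theorem shows that a
bounded distortion always suffices to remove such a gain, up to logarithms.

\begin{theorem}[Linear losses up to bounded distortion]\label{thm:linear}
Let \(\K=-\K\), \(w=w(\K,\K^\circ)\) and \(\mathcal Z=\K\times[-1,1]\). Every
symmetric convex body \(\K'\) with
\(\frac12\mathcal Z\subseteq\K'\subseteq\mathcal Z\) satisfies
\(\RR^{\mathrm{lin}}_{\K'}(\bar\Delta)\le C\,W(w\sqrt{\log2d},\bar\Delta)\).
At least one such body satisfies
\[
 \liminf_{\bar\Delta\to\infty}
 \frac{\RR^{\mathrm{lin}}_{\K'}(\bar\Delta)}{\sqrt{\bar\Delta}}
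 \ge c\sqrt{\frac w{\log^{7/2}(2d)}}.
\]
\end{theorem}

For \(\K=B_2^d\), the body \(\K'\) is within a constant factor of a Euclidean
ball, so its worst-case regret is \(O(\sqrt T)\) in every dimension. Its
small-loss regret is nevertheless \(d^{1/4}\sqrt{\bar\Delta}\) for large
\(\bar\Delta\), up to logarithms of \(d\). The substitution of the slack for
the horizon thus does not extend to all symmetric bodies.

\section{Discussion}

Worst-case regret is described by a supremum over adaptively chosen sequences
of directions. Theorem~\ref{thm:minimax} shows that small-loss regret for
convex losses has a simpler description, up to logarithms of the dimension:
one ellipsoid and one Gaussian average. The same number controls the regret
at zero slack and the coefficient of \(\sqrt{\Delta_T}\).

We have not identified the minimax rate to within a constant on every body.
By Theorem~\ref{thm:minimax}(b) and~(c), the width \(w\) cannot do so. For
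\(\Theta=B_2^d\), we do not know whether \(\RR(0)\ge cw\) always holds, or
whether the trace width \(H\) is always the right coefficient. We do not
expect the exponents \(5/2\) and \(7/2\) to be sharp.

Computation also remains open. An efficient horizon-free learner would need
an algorithmic substitute for Lemma~\ref{lem:small}, and the curvature
revocation used by \citet{sakaue} is a natural candidate. For linear losses,
Theorem~\ref{thm:linear} determines the worst coefficient among nearby
bodies. The rate on an individual body depends on finer properties of its
boundary, and Mayo's question about computable regularisers is not settled
here.

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2014)]{smoothing}
J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari.
Online linear optimization via smoothing. \emph{COLT}, 2014.

\bibitem[Abernethy et~al.(2019)]{privacy}
J.~Abernethy, Y.~H. Jung, C.~Lee, A.~McMillan and A.~Tewari.
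Online learning via the differential privacy lens. \emph{NeurIPS}, 2019.

\bibitem[Ben-David et~al.(2009)]{agnostic}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz.
Agnostic online learning. \emph{COLT}, 2009.

\bibitem[Bubeck et~al.(2020)]{bklls}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li and M.~Sellke.
Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.

\bibitem[Burkholder(1973)]{burkholder}
D.~L. Burkholder. Distribution function inequalities for martingales.
\emph{Annals of Probability}, 1:19--42, 1973.

\bibitem[Chen et~al.(2026)]{clw}
Z.~Chen, Y.~Liang and X.~Wang. Chasing nested convex bodies optimally.
arXiv:2612.21049, 2026.

\bibitem[Duchi et~al.(2011)]{adagrad}
J.~Duchi, E.~Hazan and Y.~Singer. Adaptive subgradient methods for online
learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.

\bibitem[Figiel and Tomczak-Jaegermann(1979)]{ftj}
T.~Figiel and N.~Tomczak-Jaegermann. Projections onto Hilbertian subspaces of
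Banach spaces. \emph{Israel Journal of Mathematics}, 33:155--171, 1979.

\bibitem[Foster et~al.(2017)]{zigzag}
D.~J. Foster, A.~Rakhlin and K.~Sridharan.
ZigZag: a new approach to adaptive online learning. \emph{COLT}, 2017.

\bibitem[Foster et~al.(2018)]{burkholdermethod}
D.~J. Foster, A.~Rakhlin and K.~Sridharan. Online learning: sufficient
statistics and the Burkholder method. \emph{COLT}, 2018.

\bibitem[Garsia(1973)]{garsia}
A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent
Progress}. Benjamin, 1973.

\bibitem[Hyt\"onen et~al.(2016--2017)]{hnvw}
T.~Hyt\"onen, J.~van Neerven, M.~Veraar and L.~Weis.
\emph{Analysis in Banach Spaces}, Volumes I and II. Springer, 2016 and 2017.

\bibitem[Kakade and Foster(2008)]{kakadefoster}
S.~M.Kakade and D.~P. Foster. Deterministic calibration and Nash
equilibrium. \emph{Journal of Computer and System Sciences}, 74:115--130,
2008.

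\bibitem[Loginov et~al.(2026)]{loginov}
T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov and
D.~Dvinskikh. The complexity of convex optimization with mismatched geometry.
arXiv:2609.32910, 2026.

\bibitem[Mart\'inez-Rubio and Guzm\'an(2026)]{mrg}
D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz
convex optimization: efficiency and nearly optimal oracle rates.
arXiv:2609.20701, 2026.

\bibitem[Mayo(2026)]{mayo}
J.~J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation
on \(\ell_p\) balls. arXiv:2610.36097, 2026.

\bibitem[Paes~Leme et~al.(2022)]{density}
R.~Paes~Leme, C.~Podimata and J.~Schneider. Corruption-robust contextual
search through density updates. \emph{COLT}, 2022.

\bibitem[Pisier(1989)]{pisier}
G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}.
Cambridge University Press, 1989.

\bibitem[Pisier and Xu(1997)]{pisierxu}
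G.~Pisier and Q.~Xu. Non-commutative martingale inequalities.
\emph{Communications in Mathematical Physics}, 189:667--698, 1997.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem[Rogers and Shephard(1957)]{rogers}
C.~A. Rogers and G.~C. Shephard. The difference body of a convex body.
\emph{Archiv der Mathematik}, 8:220--233, 1957.

\bibitem[Sakaue(2026)]{sakaue}
S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization
and applications to contextual search and online inverse optimization.
arXiv:2611.27572, 2026.

\bibitem[Srebro et~al.(2010)]{smoothness}
N.~Srebro, K.~Sridharan and A.~Tewari.
Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.

\end{thebibliography}

\appendix

\section{Upper bounds}\label{app:upper}

\subsection{The fixed-point reduction}\label{app:reduction}

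\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
For continuous \(g\colon\K\to\R\), define
\[
 \Psi(g)=\sup_{\text{trees}}\E\Bigl[g(X_n)+\sum_t\psi(r_t)\Bigr].
\]
Trees of depth zero give \(\Psi(g)\ge\max_\K g\). Also \(\Psi(0)=V(\eps)\),
and \(\Psi\) is finite and \(1\)-Lipschitz in the supremum norm. Write
\(q_{x,\theta}(u)=\psi(\ip\theta{x-u})\). We claim that for each \(g\) there
is \(x\in\K\) with
\begin{equation}\label{eq:safe}
 \Psi(g+q_{x,\theta})\le\Psi(g)\qquad\text{for all }\theta\in\Theta.
\end{equation}
Playing such a point for \(g=\sum_{i<t}q_{x_i,\theta_i}\) keeps \(\Psi\) at
most \(V(\eps)\), which proves the proposition.

\emph{A finite family of replies.}
Suppose that \eqref{eq:safe} fails for every \(x\). The function
\(x\mapsto\max_\theta\Psi(g+q_{x,\theta})\) is continuous on the compact set
\(\K\), so it exceeds \(\Psi(g)+\eta\) everywhere, for some \(\eta>0\). Cover
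\(\K\) by finitely many open Euclidean balls of radius \(\eta/2\), with
centres \(x^i\in\K\). For each \(i\), choose \(\theta^i\in\Theta\) and a tree
whose value for the terminal function \(g+q_{x^i,\theta^i}\) exceeds
\(\Psi(g)+\eta\). Let \(y^i\) be its root. Appending constant steps with
\(\theta=0\) gives all these trees the same depth.

\emph{Joining the trees.}
Let \((p_i)\) be a continuous partition of unity on \(\K\) subordinate to the
cover. By Brouwer's theorem, some \(x\in\K\) satisfies
\(x=\sum_ip_i(x)y^i\). Form a tree with root \(x\). With probability
\(p_i(x)\), it sets \((X_1,\theta_1)=(y^i,\theta^i)\) and then follows the
\(i\)th tree. The fixed-point equation makes this a martingale.

If \(p_i(x)>0\), then \(|x-x^i|<\eta/2\). Since \(\psi\) is \(2\)-Lipschitz
and \(|\theta^i|\le1\), we have \(q_{x,\theta^i}\ge q_{x^i,\theta^i}-\eta\).
The value of the joined tree for \(g\) therefore exceeds \(\Psi(g)\), a
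contradiction.
\end{proof}

\subsection{Gaussian smoothing}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
Put \(\tau=2/\beta=\eps/(6L)\le1\).

\emph{Shifting a Gaussian.}
Let \(F\colon\R^d\to[0,R]\) be measurable and \(|z|\le\tau\). Put
\(\Lambda=\exp(\ip zG-|z|^2/2)\), and let \(\xi\) be a standard real
Gaussian. Then
\begin{align*}
 \E(\Lambda-e^{\tau L})_+
 &\le\E\bigl[\Lambda\,(\ip zG-\tau L)_+\bigr]
 \tag{\(e^x-e^y\le e^x(x-y)\)}\\
 &=\E\bigl(|z|\xi+|z|^2-\tau L\bigr)_+
 \tag{change of measure}\\
 &\le\tau\,\E(\xi+\tau-L)_+\le\tau e^{-(L-\tau)^2/2}\le\tau/N.
\end{align*}
Since \(\E F(G+z)=\E[\Lambda F(G)]\), this gives the second inequality in
\begin{equation}\label{eq:shift}
 e^{-\eps/6}\,\E F(G)-R\tau/N\le\E F(G+z)\le e^{\eps/6}\,\E F(G)+R\tau/N.
\end{equation}
The first follows by applying the second to \(F(\cdot+z)\) and \(-z\).

\emph{The change in one maximum.}
Put \(a=1+\eps/4\) and \(a'=1+3\eps/4\), so that
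\(\chi(r)=\min_{a\le\lambda\le a'}\lambda r\). Fix \(y\). The function
\[
 k(\lambda)=\max_{u\in\K}\{g(u)+\ip yu+\lambda r(u)\}
\]
is convex, with subgradient \(\rho(\lambda)=r(u_g(y-\lambda\theta))\) at
\(\lambda\). In particular \(\rho\) is nondecreasing, and
\begin{align*}
 \max_{u\in\K}\{g(u)+\ip yu+\chi(r(u))\}-k(0)
 &\le\min_{a\le\lambda\le a'}k(\lambda)-k(0)\\
 &=\int_0^a\rho-\int_a^{a'}\rho_-
 =\int_0^a\rho_+-\int_0^{a'}\rho_-.
\end{align*}

\emph{Averaging.}
Take \(y=\beta G\). By the definition of \(x(g)\), \(\E\rho(0)=0\), so
\(\rho_+(0)\) and \(\rho_-(0)\) have a common mean \(m\ge0\). For
\(0\le\lambda\le a'\), the shift \(z=-\lambda\theta/\beta\) has length at
most \(\tau\), and \(|r|\le R\) on \(\K\). Hence \eqref{eq:shift} gives
\[
 \Phi(g+\chi\circ r)-\Phi(g)
 \le\bigl(ae^{\eps/6}-a'e^{-\eps/6}\bigr)m+(a+a')R\tau/N.
\]
The first term is nonpositive, because
\(a'/a\ge1+2\eps/5\ge e^{\eps/3}\) for \(0<\eps\le1\). The second is at most
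\(\eps R/(4N)\), because \(a+a'\le3\) and \(L\ge2\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
We add a linear term that makes the mean perturbed leader coincide with the
martingale. For \(x\) in the interior of \(\K\), put
\[
 \Phi(g;x)=\min_{y\in\R^d}\Phi\bigl(g+\ip y{\cdot-x}\bigr).
\]
The minimand is at least \(\min_\K g+h_\K(y)-\ip yx\), which is coercive in
\(y\), so the minimum is attained. By dominated convergence its gradient is
\(x(g+\ip y{\cdot-x})-x\). At a minimiser, the mean perturbed leader is
therefore \(x\). Also \(\Phi(g;x)\ge g(x)\) and \(\Phi(0;x)\le\beta w\).

Let \(I_t=\one\{b_t>R/N\}\), which is \(\mathcal F_t\)-measurable, and define
\[
 g_t(u)=\sum_{i\le t}I_i\,\chi\bigl(\ip{\theta_i}{X_{i-1}-u}\bigr).
\]
Choose an \(\mathcal F_{t-1}\)-measurable minimiser \(y_t\) for
\(\Phi(g_{t-1};X_{t-1})\). Then
\begin{align*}
 \Phi(g_t;X_t)
 &\le\Phi\bigl(g_t+\ip{y_t}{\cdot-X_{t-1}}\bigr)-\ip{y_t}{v_t}\\
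 &\le\Phi(g_{t-1};X_{t-1})+I_t\,\frac{\eps R}{4N}-\ip{y_t}{v_t}.
 \tag{Lemma~\ref{lem:gaussian}}
\end{align*}
The last term has mean zero. Summing and using
\(\Phi(g_n;X_n)\ge g_n(X_n)=\sum_tI_t\chi(r_t)\) gives
\[
 \E\sum_tI_t\Bigl(\chi(r_t)-\frac{\eps R}{4N}\Bigr)\le\beta w.
\]
Finally, if \(I_t=1\), then
\(\E_t\psi(r_t)=\E_t\chi(r_t)-\eps b_t/4\le\E_t\chi(r_t)-\eps R/(4N)\).
\end{proof}

\subsection{Future quadratic variation}

We use the weak-type inequality for the square function
\citep[Theorem~3.1]{burkholder}. If \(Y_0,\dots,Y_m\) is a real martingale
and \(\sigma^2=Y_0^2+\sum_i(Y_i-Y_{i-1})^2\), then
\(\Pr(\sigma>\lambda)\le3\E|Y_m|/\lambda\) for every \(\lambda>0\).

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Steps with \(b_t=0\) contribute nothing. For the others, put
\(\delta_t=\E_tr_t=-\ip{\theta_t}{v_t}\). Since \(r_-=(|r|-r)/2\), the
arithmetic--geometric mean inequality gives
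\begin{equation}\label{eq:ratio}
 \E_t\psi(r_t)=\Bigl(1+\frac\eps2\Bigr)\delta_t-\frac\eps2b_t
 \le\frac9{8\eps}\,\frac{\delta_t^2}{b_t}.
\end{equation}

\emph{A pathwise inequality.}
Define
\[
 A_t=\sum_{i\ge t}v_iv_i^\top,\qquad
 \sigma_t^2=\theta_t^\top A_t\theta_t,\qquad
 \pi_t=\tr\varphi_s(A_t)-\tr\varphi_s(A_{t+1})\ge0.
\]
Work on the range of \(A_t\), which contains \(v_t\) and the range of
\(A_{t+1}\). The map \(A\mapsto\tr\varphi_s(A)\) is concave because
\(\varphi_s\) is, so \(\pi_t\ge v_t^\top\varphi_s'(A_t)v_t\). Moreover,
\(1/\varphi_s'(\lambda)=2\sqrt\lambda+2\lambda/s\). Hence
\begin{align*}
 \delta_t^2
 &\le\bigl(v_t^\top\varphi_s'(A_t)v_t\bigr)\,
 \theta_t^\top\bigl(2A_t^{1/2}+2A_t/s\bigr)\theta_t
 \tag{Cauchy--Schwarz}\\
 &\le2\pi_t\,\sigma_t(1+\sigma_t/s).
 \tag{\(|\theta_t|\le1\)}
\end{align*}

\emph{Controlling the future.}
Given \(\mathcal F_t\), the process \(\ip{\theta_t}{X_{t-1}-X_i}\),
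\(t\le i\le n\), is a martingale with final value \(r_t\) and square function
\(\sigma_t\). Thus \(\sigma_t\le6b_t\) with conditional probability at least
\(1/2\). If \(b_t\le s\), then \(\delta_t^2\le84\,b_t\pi_t\) on that event,
and so
\[
 \delta_t^2/b_t\le168\,\E_t\pi_t.
\]
Combine this with \eqref{eq:ratio} and sum, using \(\pi_t\ge0\) and
\(\sum_t\pi_t=\tr\varphi_s(A_1)\).
\end{proof}

\subsection{Tuning and comparison of widths}\label{app:tuning}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Tuning.}
A one-step martingale between two diametral points gives \(H\ge R/2\), so we
may assume \(D\ge R\) in \eqref{eq:fixed}. In epoch \(j=0,1,\dots\), start a
new learner with \(\eps=2^{-j}\). End the epoch as soon as its total shifted
loss \(S^{(j)}\) exceeds \(4^jD\). Then \(S^{(j)}\le2\cdot4^jD\).
Rearranging \eqref{eq:fixed} bounds the regret in this epoch, against any
\(u\), by
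\[
 \eps S^{(j)}+D/\eps\le3\cdot2^jD.
\]
If \(J\) is the last epoch, then \(\Reg_T\le6\cdot2^JD\). This suffices if
\(J=0\). Otherwise \(S_T>4^{J-1}D\), and therefore
\(\Reg_T\le12\sqrt{D(\Delta_T+\Reg_T)}\). In both cases,
\(\Reg_T\le144D+12\sqrt{D\Delta_T}\).

\emph{Symmetric bodies.}
Fix a \(\K\)-valued martingale and put \(A=\sum_tv_tv_t^\top\). Given the
martingale, \(A^{1/2}G\) has the same law as \(\sum_tg_tv_t\). Since
\(\norm{X_n-X_0}_\K\le2\),
\[
 \E\tr A^{1/2}=\E\ip{A^{1/2}G}G
 \le\bigl(\E\norm{A^{1/2}G}_\K^2\bigr)^{1/2}\bigl(\E h_\K(G)^2\bigr)^{1/2}
 \le2\upsilon(\K)\cdot2w.
\]
The last step uses the Gaussian Poincar\'e inequality, which gives
\(\E h_\K(G)^2\le w^2+R^2/4\le4w^2\).

\emph{The subexponential width.}
Now let \(\K\) be arbitrary. We use the construction behind martingale
\(H^1\)--BMO duality \citep{pisierxu}. Put \(e_t=A^{-1/2}v_t\), inverting on
the range of \(A\), so that \(\sum_te_te_t^\top\preceq I\). Let
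\(Z=\sum_t(\E_te_t-\E_{t-1}e_t)\). Orthogonality of martingale increments
gives
\[
 \E h_\K(Z)\ge\E\ip Z{X_n}=\E\sum_t\ip{e_t}{v_t}=\E\tr A^{1/2}.
\]
For \(|y|\le1\), the martingale with final value \(\ip yZ\) starts at zero
and has increments bounded by \(2\). Its remaining variance at any time \(t\)
is at most \(\E_t\sum_{i>t}\ip y{e_i}^2\le1\). For such a martingale, the
John--Nirenberg inequality \citep{garsia} gives
\(\E\exp(|\ip yZ|/C)\le2\). Thus \(\E h_\K(Z)\le C\omega(\K)\).
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{The optimal position}

\begin{proof}[Proof of Lemma~\ref{lem:position}]
Symmetry of \(G\) gives \(\E h_B(AG)=\E h_\K(AG)\) for all \(A\). Gaussian
integration by parts identifies \(M\) with the Hessian at zero of the convex
function \(y\mapsto\E h_B(y+G)\), so \(M\) is symmetric and positive
semidefinite. Euler's identity gives \(\tr M=\E h_B(G)=w\). Since
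\(\nabla h_B\) takes values in \(B\), the definition of \(\kappa\) gives
\(\E\norm{MG}_B^2\le\kappa^2\).

Let \(\Gamma=\{\theta\in\Theta:|\theta|=1\}\). This compact set is nonempty,
since otherwise a smaller multiple of \(I\) would be feasible in
\eqref{eq:width}. Suppose that \(M/w\) is not in
\(\conv\{\theta\theta^\top:\theta\in\Gamma\}\). All these matrices have trace
one. After subtracting a multiple of \(I\) from a separating matrix, we
obtain a symmetric \(Q\) with
\[
 \tr(QM)<0<\theta^\top Q\theta\qquad\text{for all }\theta\in\Gamma.
\]
Uniformly on \(\Theta\),
\(|(I+tQ)^{-1}\theta|^2=|\theta|^2-2t\,\theta^\top Q\theta+O(t^2)\). For small
\(t>0\) this is at most one: near \(\Gamma\) because of the linear term, and
elsewhere because \(|\theta|\) is bounded away from one. So \(I+tQ\) is
feasible. However,
\[
 \E h_B\bigl((I+tQ)G\bigr)=w+t\tr(QM)+o(t)<w,
\]
which contradicts optimality. Carath\'eodory's theorem bounds the support of
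\(\nu\) by \(d(d+1)/2\le d^2\) points.
\end{proof}

Let \(m_1\ge\dots\ge m_d\) be the eigenvalues of \(M\). Since
\(\sum_jm_j=w\) and \(\sum_{j\le d}1/j\le1+\log d\), we can fix an index
\(J\) with
\begin{equation}\label{eq:index}
 Jm_J\ge\frac w{1+\log d}.
\end{equation}
Markov's inequality also gives
\begin{equation}\label{eq:inside}
 \Pr\bigl(MG/(2\kappa)\in B\bigr)\ge3/4.
\end{equation}

\subsection{From Gaussian measure to regret}

\begin{proof}[Proof of Lemma~\ref{lem:reveal}]
\emph{Choosing the coordinates.}
We fix \(z_1,\dots,z_n\) in order. Suppose that \(z_1,\dots,z_{i-1}\) are
fixed, and that the corresponding section of \(\mathcal C\) has Gaussian
measure \(\phi>0\) in the remaining coordinates. Let \(F(z)\) be the measure
of the section after also setting \(z_i=z\); for \(i=n\) this is an
indicator. The function \(F\) has Gaussian mean \(\phi\), and it is
log-concave, being a marginal of a log-concave function \citep{prekopa}.
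Hence \(\mathcal I=\{F\ge\phi/2\}\) is an interval.

Call step \(i\) \emph{free} if \(\mathcal I\) is longer than \(1/32\). In
that case choose two points of \(\mathcal I\) at distance
\(2a_i/U_{ii}\le1/32\); one of them will become \(z_i\). Otherwise call the
step \emph{forced}. Then
\[
 \frac\phi2\le\int_{\mathcal I}F\,d\gamma_1\le\frac{\sup F}{32\sqrt{2\pi}},
\]
so we can choose \(z_i\) with \(F(z_i)\ge32\phi\). The measure remains
positive in both cases, so the final point \(z\) lies in \(\mathcal C\). Let
\(u\in\K\) be a point witnessing this.

\emph{Counting the free steps.}
Suppose that \(j\) of the first \(i\) steps are forced. Since every section
has measure at most one, \(\gamma_n(\mathcal C)\,2^{5j-(i-j)}\le1\), that is,
\[
 6j\le i+\log_2\bigl(1/\gamma_n(\mathcal C)\bigr).
\]
Under the first hypothesis, at least half of every prefix is free. Under the
second, at least half of all \(n\) steps are free. Summation by parts in the
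first case, and equality of the \(a_i\) in the second, give
\begin{equation}\label{eq:free}
 \sum_{i\text{ free}}a_i\ge b/2\qquad\text{on every path.}
\end{equation}

\emph{The losses.}
Let \(k\) be the largest odd integer at most \(1+\bar\Delta/b\), so that
\(k\ge(1+\bar\Delta/b)/3\). Each step lasts \(k\) rounds. A forced step uses
zero losses. At a free step, triangularity of \(U\) shows that the two
choices of \(z_i\) give \(\ip{\theta_i}u=c_i\pm a_i\), where \(c_i\) depends
only on earlier steps. Draw independent uniform signs
\(\zeta_1,\dots,\zeta_k\), play the losses
\[
 x\longmapsto\bigl|\ip{\theta_i}x-c_i-\zeta_ja_i\bigr|,\qquad j=1,\dots,k,
\]
and choose \(z_i\) according to the majority sign. These losses are convex
and \(1\)-Lipschitz for \(h_\Theta\), and they do not depend on the learner.

Any action has conditional expected loss at least \(a_i\) in each of these
rounds. The comparator \(u\) pays \(a_i(k-|\sum_j\zeta_j|)\le a_i(k-1)\) over
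the block. As the losses are nonnegative,
\(\Delta_T\le b(k-1)\le\bar\Delta\) on every path. H\"older's inequality and
\(\E(\sum_j\zeta_j)^4\le3k^2\) give \(\E|\sum_j\zeta_j|\ge\sqrt{k/3}\).
Whether a step is free is decided before its signs are drawn. Thus
\eqref{eq:free} yields
\[
 \E\Reg_T\ge\frac b2\sqrt{\frac k3}\ge\frac16\sqrt{b(b+\bar\Delta)}.\qedhere
\]
\end{proof}

\subsection{Minimax regret}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Theorem~\ref{thm:upper}.

\emph{Part~(b).}
Here \(B=\K\). Let \(\theta_1,\dots,\theta_n\) be orthonormal eigenvectors
for the positive eigenvalues of \(M\). Take \(x_0=0\),
\(U=\operatorname{diag}(m_1,\dots,m_n)/(2\kappa)\) and \(a_i=U_{ii}/64\). If
\(MG/(2\kappa)\in\K\), then \((\ip{\theta_i}G)_{i\le n}\in\mathcal C\). Hence
\(\gamma_n(\mathcal C)\ge3/4\) by \eqref{eq:inside}, and
Lemma~\ref{lem:reveal} applies with \(b=w/(128\kappa)\).

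\emph{Part~(a): choosing the directions.}
Put \(n=\lceil J/2\rceil\). Given \(\theta_1,\dots,\theta_{i-1}\), let
\(P_i\) be the orthogonal projection onto the orthogonal complement of
\(M\theta_1,\dots,M\theta_{i-1}\). Choose \(\theta_i\in\Theta\) to maximise
\(\sigma_i=|P_iM\theta_i|\). For \(i\le n\),
\begin{align*}
 \sigma_i^2
 &\ge\E_{\theta\sim\nu}|P_iM\theta|^2=\tr(P_iM^3)/w
 \tag{Lemma~\ref{lem:position}}\\
 &\ge\sum_{j\ge i}m_j^3/w
 \tag{\(I-P_i\) has rank at most \(i-1\)}\\
 &\ge Jm_J^3/(2w)=:\sigma^2.
\end{align*}
The vectors \(e_i=P_iM\theta_i/\sigma_i\) are orthonormal, and \(M\theta_i\)
lies in the span of \(e_1,\dots,e_i\). So the matrix
\(U_{ij}=\ip{M\theta_i}{e_j}/(2\kappa)\) is lower triangular, with
\(U_{ii}\ge\sigma/(2\kappa)\). The vector \(z=(\ip{e_j}G)_{j\le n}\) is
standard Gaussian and satisfies \((Uz)_i=\ip{\theta_i}{MG/(2\kappa)}\).

Let \(\mathcal C_0\) be the image of \(\K\) under
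\(u\mapsto U^{-1}(\ip{\theta_i}u)_{i\le n}\). It is a convex body in
\(\R^n\), since the \(\theta_i\) are linearly independent. By
\eqref{eq:inside}, \(\gamma_n((\mathcal C_0-\mathcal C_0)/2)\ge3/4\).

\emph{Part~(a): removing the symmetrisation.}
We adapt the averaging argument of \citet{rogers}. Let \(v=(y-y')/2\) with
\(y,y'\in\mathcal C_0\). Every \(z_0\in(y'+\mathcal C_0)/2\) has
\(z_0+v\in\mathcal C_0\), and these points form a fraction \(2^{-n}\) of the
volume of \(\mathcal C_0\). For \(z_0\) uniform on \(\mathcal C_0\), Fubini's
theorem therefore gives
\[
 \E\,\gamma_n(\mathcal C_0-z_0)\ge\tfrac34\,2^{-n}\ge4^{-n}.
\]
Choose \(z_0\) with \(\gamma_n(\mathcal C_0-z_0)\ge4^{-n}\), and let
\(x_0\in\K\) be a preimage. Lemma~\ref{lem:reveal} applies with
\(a_i=\sigma/(128\kappa)\). By \eqref{eq:index} and \eqref{eq:pisier},
\[
 b=\frac{n\sigma}{128\kappa}\ge c\,\frac{(Jm_J)^{3/2}}{\kappa\sqrt w}
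 \ge\frac{c\,w}{\log^{5/2}(2d)}.
\]

\emph{Part~(c).}
Start with \(I=\{1,\dots,d\}\). While \(|I|\ge2\), delete a uniformly random
index \(j\) from \(I\). Let the loss be the Euclidean distance to the convex
hull of the standard basis vectors that remain. The last remaining vector has
zero loss throughout, so \(\Delta_T=0\).

Consider a round with \(|I|=m\) before the deletion, and an action \(x\) with
\(\sum_{i\in I}|x_i|=\mu\). Its loss is at least \(|x_j|\) and at least
\((1-\mu)/\sqrt m\). Its expected loss is thus at least
\(\max\{\mu/m,(1-\mu)/\sqrt m\}\ge1/(2m)\). Summing gives
\(\RR(0)\ge c\log2d\), whereas \(w=\E\norm G_\infty\le\sqrt{2\log2d}\).
\end{proof}

\section{Proofs of the consequences}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:schatten}]
Let \(1/p+1/q=1\), and let \(G\) be an \(n\times n\) standard Gaussian
matrix. Its Schatten \(q\)-norm lies between
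\(n^{1/q-1}|G|^2/\norm G_{\mathrm{op}}\) and
\(n^{1/q}\norm G_{\mathrm{op}}\). Since
\(\E\norm G_{\mathrm{op}}\le2\sqrt n\) and \(\E|G|\ge cn\), the width \(w\)
has order \(n^{3/2-1/p}\). Theorem~\ref{thm:minimax}(b) gives the claim for
\(1<p<\infty\), and part~(a) gives the upper bound for \(p=1\).

The trace-norm ball contains the Frobenius ball of radius \(n^{-1/2}\), and
\(\Pr(|G|\le2n)\ge3/4\). Lemma~\ref{lem:reveal}, with the \(n^2\) coordinate
directions, \(x_0=0\) and \(U=I/(2n^{3/2})\), gives the lower bound with
\(b=\sqrt n/128\).

Finally, let \(Z=gg'^\top\), where \(g,g'\in\R^n\) are independent standard
Gaussians. If \(Y\) has singular values \(s_i\) with \(\sum_is_i^2\le1\),
then for \(|\lambda|<1\),
\[
 \E e^{\lambda\ip YZ}=\prod_i(1-\lambda^2s_i^2)^{-1/2}\le(1-\lambda^2)^{-1/2}.
\]
Hence \(cZ\) is admissible in the definition of \(\omega\). Since \(Z\) has
rank one, \(\E h_\K(Z)=\E|g||g'|\ge cn\) for every \(p\).
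\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:search}]
Run the learner of Proposition~\ref{prop:reduction} with \(\eps=1\), and
guess \(\ip{\theta_t}{x_t}\). The feedback identifies a sign for which
\(\pm\theta_t\) has \(r_t(u)\ge0\); pass that vector to the learner. The
total error is \(\sum_t\psi(r_t(u))\le V(1)\), and
Proposition~\ref{prop:value} applies.

For the lower bound, use the construction for Theorem~\ref{thm:minimax}(a)
with \(k=1\) and contexts \(\theta_1,\dots,\theta_n\). Draw all signs, and
hence \(u\), in advance. At a free step, \(\ip{\theta_i}u\) is uniform on
\(\{c_i-a_i,c_i+a_i\}\), even given all earlier values. By \eqref{eq:free},
the expected total error is at least \(b/2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Upper bound.}
In the standing normalisation, \(\K^\circ\subseteq B_2^d\). Thus
\(\K\supseteq B_2^d\) and \(w\ge c\). The polar of \(\K'\) lies in
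\(2B_2^{d+1}\), so its width \eqref{eq:width} is at most
\(2\E h_{\mathcal Z}(G)\le2(w+1)\). Apply Theorem~\ref{thm:upper}.

\emph{A wide set with narrow marginals.}
Let \(\Pi\) project onto the span of the first \(J\) eigenvectors of \(M\),
and put \(Y=m_J\Pi G/(5\kappa)\). Since \(m_J^2\Pi\preceq M^2\), Jensen's
inequality and Lemma~\ref{lem:position} give \(\E\norm Y_\K^2\le1/25\).
Define
\begin{gather*}
 s=\min\Bigl\{1,\ \frac{m_J}{5\kappa}\sqrt{2\log(50d^2)}\Bigr\},\\
 \mathcal P=\{u\in\K:|\ip\theta u|\le s
 \text{ for all }\theta\in\operatorname{supp}\nu\}.
\end{gather*}
If \(s=1\), then \(\mathcal P=\K\). In either case, Markov's inequality and a
Gaussian union bound give \(\Pr(Y\notin\mathcal P)\le2/25<1/12\).

The variable \(\Xi=\ip Y{(M/w)^{1/2}G}\) is a nonnegative quadratic form in
\(G\), so \(\E\Xi^2\le3(\E\Xi)^2\). By Cauchy--Schwarz,
\(\E[\Xi\one\{Y\notin\mathcal P\}]\le\E\Xi/2\). Since \(h_{\mathcal P}\ge0\),
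\begin{equation}\label{eq:face}
 \E h_{\mathcal P}\bigl((M/w)^{1/2}G\bigr)\ge\frac{\E\Xi}2
 \ge\frac{Jm_J^{3/2}}{10\kappa\sqrt w}.
\end{equation}

\emph{Making this set a face.}
Put \(\K'=\conv\bigl((\K\times\{0\})\cup(\mathcal P\times\{-1,1\})\bigr)\).
This body is symmetric, and it contains \(\K\times\{0\}\) and \((0,\pm1)\).
Hence \(\frac12\mathcal Z\subseteq\K'\subseteq\mathcal Z\). Its support
function is
\[
 h_{\K'}(y,\tau)=\max\{h_\K(y),\ h_{\mathcal P}(y)+|\tau|\}.
\]
For \(T=\lfloor\bar\Delta/s\rfloor\) rounds, play the loss vectors
\((\zeta_t\theta_t,\,s-1)\), with independent \(\theta_t\sim\nu\) and
independent uniform signs \(\zeta_t\). They lie in the polar of \(\K'\),
because \(h_{\mathcal P}(\theta_t)\le s\). The action \((0,1)\) has shifted
loss at most \(s\) in every round, so \(\Delta_T\le\bar\Delta\).

Every learner has expected total loss at least \(T(s-1)\). The best action in
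\(\mathcal P\times\{1\}\) has total loss
\(T(s-1)-h_{\mathcal P}(\sum_t\zeta_t\theta_t)\). Thus
\(\E\Reg_T\ge\E h_{\mathcal P}(\sum_t\zeta_t\theta_t)\). The summands are
bounded and centred, with covariance \(M/w\). The central limit theorem,
uniform integrability and \eqref{eq:face} give
\[
 \liminf_{\bar\Delta\to\infty}
 \frac{\RR^{\mathrm{lin}}_{\K'}(\bar\Delta)^2}{\bar\Delta}
 \ge\frac{J^2m_J^3}{100\kappa^2ws}
 \ge\frac{c\,(Jm_J)^2}{\kappa w\sqrt{\log2d}}
 \ge\frac{c\,w}{\log^{7/2}(2d)},
\]
where the last step uses \eqref{eq:index} and \eqref{eq:pisier}.
\end{proof}

\end{document}
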